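# A Short Proof of Transitivity for the Generalized Turing Test

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the transitivity theorem of Mitropolsky et al. for the *Generalized Turing Test* (GTT). In this test, $A\geq B$ means that $B$ cannot tell a copy of itself from an $A$ told to imitate it. The theorem says that $A\geq B\geq C$ implies $A\geq C$, with an explicit loss, when $B$ sometimes conducts $C$'s test in place of its own. The original proof passes through a sequence of hybrid experiments. Ours rests on one observation: when $B$ conducts $C$'s test, its probability of accepting *any* agent is, up to a small error, a fixed affine function of that agent's performance against $C$. Evaluating this function at two agents gives the theorem for all parameter values. The same observation gives transitivity for the Universal Turing Test. We also show that the bound is attained under the hypotheses as we state them, and that the closeness hypothesis must concern entire conversations.

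## 1 Introduction

Turing (1950) suggested judging a machine by whether a person can tell it from another person in conversation. Mitropolsky et al. (2026) extend this game to any two interactive agents. They write $A\geq_\epsilon B$ when $B$ has advantage at most $\epsilon$ in telling a copy of itself from an $A$ that imitates it. Their main theorem gives conditions under which these comparisons compose:
$$A\geq_\alpha B\geq_\beta C\quad\Longrightarrow\quad A\geq_{\alpha/\zeta+\beta+\gamma+\delta}C.$$
Here $\zeta$ is a lower bound on how often $B$ conducts $C$'s test, $\gamma$ bounds its error in doing so, and $\delta$ bounds how much $A$ gains by imitating $C$ by way of $B$.

Why should this hold, when the two premises involve different judges? **This paper gives a direct proof with no hybrid experiments** (Section 3.1). While $B$ conducts $C$'s test, it is measuring how well its interlocutor imitates $C$. If $A$ passes for $B$, it cannot score much below $B$ on this measurement. Transitivity then comes from the ordering of the real numbers.

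What if a third party does the judging? In Section 3.2, **we obtain the transitivity bound for the Universal Turing Test from the same formula**. This previously had a separate proof. Finally, Section 3.3 asks whether the statement has any slack. **We show that its bound is attained, and that it fails if the two judges are only close one message at a time.** The main proof uses neither of these later sections.

## 2 Related Work

The closest work is Mitropolsky et al. (2026), to whom the definitions and both transitivity theorems are due. Theirs is the only earlier proof that we know. It conditions on the event that $B$ conducts $C$'s test, and carries the resulting bound through two hybrid experiments judged by $C$. It is written out for one choice of parameters, with a remark that the argument extends to the rest. We keep their conditioning step and their accounting for $\delta$, and replace the part in between. Other formal work on the Turing Test includes Shieber's (2007) treatment of it as an interactive proof. Rimoldi et al. (2026) use a restricted GTT as a training reward.

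Hybrid arguments come from cryptography (Goldwasser and Micali, 1984; see Shoup, 2004, for a tutorial). So does the standard practice, which we follow, of writing an advantage as a signed difference of acceptance probabilities (see, e.g., Dziembowski et al., 2026).

Finally, our last example is an instance of the accumulation of per-step errors that is familiar in imitation learning (Ross and Bagnell, 2010; Rajaraman et al., 2020).

## 3 Theory of Recursive Distinguishers

An *agent* is a randomized interactive protocol. We write $X_Y$ for the agent $X$ after it has received the instruction to imitate $Y$. This is again an agent, so it can itself take a test. For example, $(A_B)_C$ is "$A$-as-$B$-as-$C$". An agent instructed to act as a *distinguisher* holds a conversation and then outputs a bit. It *accepts* if that bit is 1.

**Definition 1 (GTT and Turing Comparator).** In $\mathrm{GTT}(X,Y)$, the distinguisher $Y$ talks to a fresh copy of $Y$ or to $X_Y$, according to a hidden fair coin. It succeeds by accepting the former or rejecting the latter. Let $p(X,Y)$ be its success probability, and let $d(X,Y)=p(X,Y)-\frac12$ be its *advantage*. Equivalently,
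$$d(X,Y)=\tfrac12\big(\Pr[Y\text{ accepts }Y]-\Pr[Y\text{ accepts }X_Y]\big).\tag{1}$$
We write $X\geq_\epsilon Y$ if $d(X,Y)\leq\epsilon$.

### 3.1 Transitivity

The theorem uses three further notions. The first says that $B$ sometimes conducts $C$'s test.

**Definition 2.** $B$ is *$\zeta$-Turing-recursive with respect to $C$* if, as a distinguisher, it *recurses* with some probability $z\geq\zeta$, independently of its interlocutor. To recurse is to send the instruction to imitate $C$ and then proceed as the distinguisher $B_C$.

The second says that it conducts this test accurately.

**Definition 3.** We write $B\geq_\gamma^{\mathrm{dist,stat}}C$ if, against any interlocutor, the distinguishers $B_C$ and $C$ produce transcripts (verdict included) within total variation distance $\gamma$.

The third says that $A$ rarely does worse by imitating $C$ directly. The original hypothesis is that $p(A,C)\leq p(A_B,C)$ with probability at least $1-\delta$. Both sides are numbers, so this must refer to success probabilities conditioned on some of the randomness. We allow any such conditioning.

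**Definition 4.** We say that *$p(A,C)\leq p(A_B,C)$ with probability at least $1-\delta$* if there are jointly distributed random variables $P,Q\in[0,1]$ with $\mathbb EP=p(A,C)$, $\mathbb EQ=p(A_B,C)$ and $\Pr[P>Q]\leq\delta$.

This covers the case treated in the original proof, where $A_C$ behaves as $(A_B)_C$ on an event of probability at least $1-\delta$. There, take $P$ to be the success probability given whether that event occurs, and take $Q$ constant.

**Theorem 1** (Mitropolsky et al., 2026, Theorem 3). *Let $\alpha,\beta,\gamma,\delta\geq0$ and $0<\zeta\leq1$. Assume that*

1. *$A\geq_\alpha B\geq_\beta C$ and $B\geq_\gamma^{\mathrm{dist,stat}}C$;*
2. *$B$ is $\zeta$-Turing-recursive with respect to $C$, and when it does not recurse it succeeds in $\mathrm{GTT}(A,B)$ with probability at least $\frac12$;*
3. *$p(A,C)\leq p(A_B,C)$ with probability at least $1-\delta$.*

*Then $A\geq_\epsilon C$ for $\epsilon=\alpha/\zeta+\beta+\gamma+\delta$.*

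The second half of assumption 2 appears in a footnote to the original theorem, and the independence in Definition 2 appears in its proof.

*Proof.* Let $s=\Pr[C\text{ accepts }C]$, and let $r(X)$ be the probability that $B$ accepts $X$ given that it recurses. By (1), $C$ accepts $X_C$ with probability $s-2d(X,C)$. A recursing $B$ turns $X$ into $X_C$ and then judges it as $C$ would, up to total variation $\gamma$. Hence, for every agent $X$,
$$\big|\,r(X)-\big(s-2d(X,C)\big)\big|\leq\gamma.\tag{2}$$
The non-recursive branch has nonnegative advantage, so $\alpha\geq z\cdot\frac12\big(r(B)-r(A_B)\big)$, where $z\geq\zeta$. Assumption 3 gives $d(A,C)-d(A_B,C)=\mathbb E[P-Q]\leq\Pr[P>Q]\leq\delta$. Using (2) at $X=B$ and $X=A_B$, we conclude that
$$\frac\alpha\zeta\;\geq\;\frac{r(B)-r(A_B)}2\;\geq\;d(A_B,C)-d(B,C)-\gamma\;\geq\;d(A,C)-\delta-\beta-\gamma.\qquad\square$$

**What has been removed?** The original proof first constructs an experiment in which $C$ must tell $B_C$ from $(A_B)_C$, and transfers $B$'s success probability to it. It then converts this into a second experiment, in which $C$ must tell $C$ from $(A_B)_C$. Once $A_B$ is treated as an agent, the second experiment is the ordinary game $\mathrm{GTT}(A_B,C)$. Both of $B$'s possible interlocutors then fall under the single formula (2), so the first experiment and the calculations into and out of it are unnecessary. The original conversion between the two experiments reduces to the cancellation of $s$.

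**Constants.** Definitions 3 and 4 are deliberately permissive. Mitropolsky et al. measure closeness in $L_1$, which is twice total variation, and under that convention the error in (2) is $\gamma/2$. If $P$ and $Q$ condition only on the imitator's randomness, then $P-Q\leq\frac12$, because the imitator is present in only half of the games. With both conventions, the same proof gives the smaller loss $\alpha/\zeta+\beta+(\gamma+\delta)/2$.

### 3.2 One judge for everyone: the Universal Turing Test

In the *Universal Turing Test*, a fixed agent $D$ is told the target $Y$ and takes $Y$'s place as distinguisher. Write $d_D(X,Y)$ for its advantage, and $X\geq_{\epsilon;D}Y$ when $d_D(X,Y)\leq\epsilon$. We state the transitivity theorem for this test in the form that its original proof establishes.

**Theorem 2** (Mitropolsky et al., 2026, Theorem 6). *Let $A\geq_{\alpha;D}B$, $B\geq_{\beta;D}C$ and $d_D(A,C)\leq d_D(A_B,C)$. Assume that, with probability at least $\zeta>0$ and independently of its interlocutor, $D$ with target $B$ sends the instruction to imitate $C$ and then runs its protocol for target $C$. Then $A\geq_{\epsilon;D}C$ for*
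$$\epsilon=\tfrac12\big(\tfrac1\zeta-1\big)+\alpha/\zeta+\beta.$$

With a single judge, (2) holds with no error. The extra term appears because nothing is assumed about the non-recursive branch. The proof is in Appendix B.1.

### 3.3 Can We Ask for More, or Assume Less?

Every inequality in the proof of Theorem 1 can be an equality at once.

**Proposition 3.** (Proof in Appendix B.2.) For any parameters with $\epsilon=\alpha/\zeta+\beta+\gamma+\delta\leq\frac12$, there are agents that satisfy the assumptions of Theorem 1 and have $d(A,C)=\epsilon$.

The original definition of statistical closeness speaks of output distributions over contexts, and could be read as constraining only the *next message*. The original proof applies it to the verdict of an entire conversation, as Definition 3 does. Would the weaker reading suffice? Call two distinguishers *$t$-close per message* if, after every history, their next outputs are within total variation distance $t$.

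**Proposition 4.** (Proof in Appendix B.3.) Let $0<t<1$ and $n\geq1$.

(a) If the distinguishers $B_C$ and $C$ are $t$-close per message and each produces at most $n$ outputs, verdict included, then $B\geq_{nt}^{\mathrm{dist,stat}}C$.

(b) There are agents for which these distinguishers are $t$-close per message, all other assumptions of Theorem 1 hold with $\alpha=\beta=\delta=0$ and $\zeta=1$, and $d(A,C)=\frac12\big(1-(1-t)^n\big)$.

For example, $t=0.01$ and $n=100$ in (b) give a per-message $L_1$ distance of $0.02$ but $d(A,C)>0.3$. The theorem is therefore false under the next-message reading. Part (a) repairs it for conversations of bounded length.

## 4 Discussion and Future Work

Both transitivity theorems follow from the fact that a recursing distinguisher measures its interlocutor's skill at imitating a third agent. The proof uses (2) at only two agents. In place of statistical closeness, it therefore suffices that the distinguishers $B_C$ and $C$ have similar acceptance rates on the two interlocutors $B_C$ and $(A_B)_C$. These four rates can be estimated by sampling. A natural next step is to measure them for language models that are prompted to recurse.

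### AI use statement

This paper, including its proofs, was written by an AI system. The proofs have not been checked in a proof assistant.

### Reproducibility statement

The paper reports no experiments. All proofs appear in Section 3.1 and Appendix B, and none relies on a result of Mitropolsky et al.

## Appendix

## A Limitations

We simplify the proof of a known sufficient condition for transitivity, and keep its underlying idea of conditioning on recursion. We make no claim that existing language models meet the condition. Proposition 3 concerns the hypotheses as formalized in Definitions 3 and 4. Narrower conventions allow the smaller constants noted in Section 3.1.

## B Proofs

### B.1 Proof of Theorem 2

Let $s$ be the probability that $D$ with target $C$ accepts $C$. When $D$ with target $B$ recurses, it accepts any agent $X$ with probability exactly $s-2d_D(X,C)$. Its success probability in this branch is therefore $\frac12+d_D(A_B,C)-d_D(B,C)$. The branch has probability at least $\zeta$, so
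$$\tfrac12+\alpha\;\geq\;\zeta\big(\tfrac12+d_D(A_B,C)-d_D(B,C)\big)\;\geq\;\zeta\big(\tfrac12+d_D(A,C)-\beta\big).$$
Solving for $d_D(A,C)$ gives the claim. $\square$

### B.2 Proof of Proposition 3

As an interlocutor, each of $A,B,C$ answers any question with its own name, followed by the names it has been told to imitate. The distinguishers $C$ and $B_C$ ask the same single question. They accept with the probabilities below, and reject any other answer.

| Answer | `C` | `BC` | `ABC` | `AC` |
|---|---|---|---|---|
| $C$ accepts | $1$ | $1-2\beta$ | $1-2\epsilon+2\delta$ | $1-2\epsilon$ |
| $B_C$ accepts | $1$ | $1-2\beta-\gamma$ | $1-2\epsilon+2\delta+\gamma$ | $1-2\epsilon$ |

All entries lie in $[1-2\epsilon,1]\subseteq[0,1]$. The two rows differ by at most $\gamma$ in each column, so $B\geq_\gamma^{\mathrm{dist,stat}}C$.

Let the distinguisher $B$ recurse with probability $\zeta$, and otherwise output a fair coin. By (1),
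$$d(A,B)=\zeta(\epsilon-\beta-\gamma-\delta)=\alpha,\qquad d(B,C)=\beta,\qquad d(A_B,C)=\epsilon-\delta,\qquad d(A,C)=\epsilon.$$

For assumption 3, run $\mathrm{GTT}(A,C)$ and $\mathrm{GTT}(A_B,C)$ with the same hidden coin and the same uniform $U\in[0,1]$, where $C$ accepts if $U$ is below its table entry. Let $P$ and $Q$ be the respective indicators of success. Then $P>Q$ exactly when the coin selects the imitator and $1-2\epsilon\leq U<1-2\epsilon+2\delta$. This event has probability $\delta$. $\square$

### B.3 Proof of Proposition 4

(a) Fix an interlocutor and run the two conversations side by side. While their histories agree, give them the same replies, and couple the distinguishers' next outputs so that they differ with probability at most $t$. By a union bound, the transcripts differ with probability at most $nt$, which bounds their total variation distance.

(b) The distinguisher $C$ sends $n$ messages, each of which is independently `probe` with probability $t$ and `hello` otherwise. The distinguisher $B_C$ sends `hello` $n$ times. Each then rejects exactly when some reply was `no`. These distinguishers are $t$-close per message. Let $B$ always recurse.

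As interlocutors, and whatever they are told to imitate, $B$ and $C$ always reply `yes`, while $A$ replies `no` to `probe` and `yes` to everything else. Then $d(A,B)=0$ because $B$ never sends `probe`, and $d(B,C)=0$ because $B$ never replies `no`. The interlocutors $A_C$ and $(A_B)_C$ behave identically, so assumption 3 holds with $\delta=0$. Finally, $C$ always accepts $C$, and it accepts $A_C$ with probability $(1-t)^n$. By (1), $d(A,C)=\frac12\big(1-(1-t)^n\big)$. $\square$
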